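# Below the Horizon: Optimal Weak Krylov Coresets in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak Krylov coreset is a weighted subset of a least-squares dataset on which one can find a nearly best bounded affine combination of $T$ gradient descent (GD) iterates. The known construction keeps $O(\frac T\epsilon\log\frac T\delta)$ rows and reads the data $O(\sqrt T+\log\frac1\delta)$ times. We determine the optimal size up to absolute constants and attain it in one pass. Let $R$ bound the $\ell_1$ norm of the coefficients, let $\rho$ be the approximation factor of the initial point, and put $K=\rho R^2/\epsilon$. Our coreset has $O(\min\{T,\ \log T\log K,\ K\log\log T\})$ rows, with an explicit formula for the transitions between these regimes. The construction takes nearly linear time on sufficiently tall inputs. For $R,\rho\ge2$ and $K$ above an absolute constant, a lower bound matches the formula for every $T$. In particular, at fixed small $\epsilon$, the optimal size grows as $\Theta(\log\log T)$.

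## 1 Introduction

Gradient descent for the least-squares objective
$$F(x)=\tfrac12\|Ax-b\|^2,\qquad A\in\mathbb R^{n\times d},\ b\in\mathbb R^n,$$
reads every row at each update
$$x_{t+1}=x_t-\eta A^\top(Ax_t-b).$$
A coreset replaces the rows by a small weighted subset. Classical coresets serve all of $\mathbb R^d$, and their size grows with $d$ (Boutsidis et al., 2013).

Anonymous (2026) introduced Krylov coresets, which serve only the points generated by $T$ steps of GD. Their main result, Theorem 4.3, concerns the *stable family* of affine combinations $\sum_t\lambda_tx_t$ with $\|\lambda\|_1\le R$. Starting from a $\rho$-approximate initial point, it selects $O(\frac T\epsilon\log\frac T\delta)$ rows such that minimizing their loss over this family gives a $(1+\epsilon)$-approximation. The factor $T$ is the dimension of the Krylov space. However, consecutive iterates are nearly dependent, and bounded coefficients cannot reach most of that space. We therefore ask: *how many rows does the stable family actually require?*

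We answer this up to absolute constants. With natural logarithms, put
$$K=\frac{\rho R^2}{\epsilon},\qquad L=\log(1+T),$$
and define
$$\kappa(T,K)=\begin{cases}K\log(eL/K),&K\le L,\\[2pt] \log(eK/L)\cdot\log\Big(1+\dfrac{T}{\log(eK/L)}\Big),&K\ge L.\end{cases}\tag{1}$$
The optimal size is $\Theta(\kappa(T,K))$. For large $K$, its main regimes are as follows.

| Horizon | Optimal size |
|---|---|
| $T\le\log K$ | $\Theta(T)$ |
| $\log^2K\le T\le e^{\sqrt K}$ | $\Theta(\log T\log K)$ |
| $T\ge e^{K^2}$ | $\Theta(K\log\log T)$ |

The upper bound splits the residual trajectory into a low-dimensional part and a remainder. We measure the remainder by its square variation in time, separately in each row. This quantity permits a discrepancy argument with no union bound over the $T$ iterates.

### 1.1 Our Contributions

- **Smaller weak coresets in one pass.** Theorem 4.4 gives the loss guarantee of Anonymous (2026, Theorem 4.3) with $O(\kappa(T,K))$ rows. The size does not depend on $\delta$. The number of passes falls from $O(\sqrt T+\log\frac1\delta)$ to one. Under that theorem's assumption on $n$, our running time is $\widetilde O(nd+d^\omega)$, whereas its bound contains the term $\sqrt T\,nd$.
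- **A matching lower bound.** For $R,\rho\ge2$ and $K$ above an absolute constant, weak coresets for the exact trajectory need $\Omega(\kappa(T,K))$ rows, however they are computed (Theorem 5.1).
- **Strong coresets for the stable family.** The loss of every point in the stable family is preserved by $O(\log^2(2T)\log^2(2K))$ rows (Theorem 3.4).

### 1.2 Other Related Work

**Constrained regression and data selection.** Gajjar et al. (2026) sample $\widetilde O(d_{\rm eff}/\epsilon)$ rows for convexly constrained regression without inspecting $b$, where $d_{\rm eff}$ is an effective dimension of the constraint. When $b$ is available, $2d$ weighted rows suffice to recover an unconstrained optimum (Hanneke et al., 2025), and $O(d^2)$ rows preserve the whole objective (Maalouf et al., 2019). Applied to a Krylov space, the first bound retains a factor $1/\epsilon$, and the other two are at least linear in $T$.

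**Low-rank structure.** Beckermann & Townsend (2017) proved that Krylov matrices with Hermitian argument have numerical rank $O(\log T\log\frac1\epsilon)$. Together with row sampling, this already suggests a size of $\mathrm{polylog}(TK)/\epsilon$. Lemma 3.2 is a version of this phenomenon with rowwise control. Kapralov et al. (2025) prove numerical-rank lower bounds for the associated Hankel matrices. Treating a low-dimensional part and a remainder separately is standard in sampling recovery (Dolbeault et al., 2023).

**Discrepancy and variation.** We follow the iterated partial-coloring scheme for sparsification of Reis & Rothvoss (2020), with linear constraints as in Jambulapati et al. (2024). Our variation estimate uses the variational Rademacher–Menshov argument of Lewko & Lewko (2012) and the division into long and short variations (Jones et al., 2008). The doubly logarithmic lower bound is inspired by Menshov's classical Hilbert-matrix example.

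## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $u(i)$ is the $i$th entry of $u$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\widetilde O$ hides factors polylogarithmic in $n,d,T,K,1/\delta$, and $\omega$ is a fixed admissible matrix-multiplication exponent. Running times count real arithmetic operations and use standard polynomial-time convex programming (Grötschel et al., 1988).

Nonnegative row weights $w$ define a *row sampler* $S$, where $Su$ lists the numbers $\sqrt{w_i}\,u(i)$ with $w_i>0$. A product of row samplers is a row sampler. We write $F_S(x)=\frac12\|S(Ax-b)\|^2$.

**Stable families.** We use the setting of Anonymous (2026). Fix $T\ge1$, $R\ge1$, $\epsilon,\delta\in(0,1)$, and $\eta>0$ with $\eta\|A\|^2\le1$. Let $X=[x_0,\dots,x_T]$ and $r_t=Ax_t-b$, and define
$$\Lambda_R=\{\lambda\in\mathbb R^{T+1}:\mathbf 1^\top\lambda=1,\ \|\lambda\|_1\le R\},\qquad F^\star_{T,R}=\min_{\lambda\in\Lambda_R}F(X\lambda).$$
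For a sequence $(u_t)$, put $u_\lambda=\sum_t\lambda_tu_t$. Thus $AX\lambda-b=r_\lambda$ on $\Lambda_R$. We assume a known $\rho\ge1$ with
$$F(x_0)\le\rho F^\star_{T,R}.\tag{2}$$
This follows from the earlier paper's assumption $F(x_0)\le\rho F_\star$, where $F_\star=\min_xF(x)$. If $r_0=0$, the trajectory is constant and the empty coreset is exact, so we assume $r_0\ne0$.

**Definition 2.1** (Anonymous, 2026). A row sampler $S$ is an *$\epsilon$-weak Krylov coreset* for a trajectory matrix $Z$ if every $\widehat\lambda\in\arg\min_{\Lambda_R}F_S(Z\lambda)$ satisfies $F(Z\widehat\lambda)\le(1+\epsilon)\min_{\Lambda_R}F(Z\lambda)$.

**The size function.** Both branches of (1) equal $L$ at $K=L$. On each branch, $\kappa$ is nondecreasing in $K$ and $\kappa/K$ is nonincreasing. Consequently, for $K,a\ge1$,
$$\kappa(T,aK)\le a\,\kappa(T,K),\qquad \log2\le\kappa(T,K)\le\min\{T,\ C\log(2T)\log(2K)\}.\tag{3}$$

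**Spectral row sampling.** From an $N\times(d+1)$ matrix, one can select $\widetilde O(d/\gamma^2)$ weighted rows preserving all squared norms in its column space within $1\pm\gamma$. This takes $\widetilde O(Nd+d^\omega)$ time and succeeds with probability $1-\delta$ (Cohen et al., 2015).

Standard merge-and-reduce makes this a one-pass procedure. Use chunks of $\widetilde O(d/\gamma^2)+d^{\omega-1}$ rows, and accuracy $c\gamma/\log(2n)$ and failure probability $\delta/(2n)$ at each node of the merge tree. After rescaling the weights, we obtain with probability $1-\delta$ a sampler $S_0$ with $\widetilde O(d/\gamma^2)$ rows such that
$$(1-\gamma)\|u\|^2\le\|S_0u\|^2\le\|u\|^2\qquad\text{for all }u\in\mathrm{col}[A,b].\tag{4}$$
The time is $\widetilde O(nd+d^\omega+d^2/\gamma^2)$ and the memory is $\widetilde O(d^\omega+d^2/\gamma^2)$.

**Square variation.** For a finite sequence $f$ in a Euclidean space, let
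$$\mathrm{Var}(f)=\max_{t_0<\dots<t_h}\Big(\sum_j\|f_{t_{j+1}}-f_{t_j}\|^2\Big)^{1/2}.$$
This is a seminorm, and $\mathrm{Var}(f)^2\le\sum_i\mathrm{Var}(f(i))^2$. For matrices we use the Frobenius norm in this definition. We write $\mathrm{Var}_I$ for the variation on a time interval $I$.

## 3 Strong Coreset for the Stable Family

Call $u_0,\dots,u_T\in\mathbb R^N$ a *GD sequence* if $\|u_0\|=1$ and $u_t=P^tu_0$ for a symmetric matrix $0\preceq P\preceq I$. After normalization, the residuals $r_t$ form such a sequence, with $P=I-\eta AA^\top$.

**Definition 3.1.** A *$(k,\tau,\nu)$-splitting* of a sequence $(u_t)$ is a decomposition $u_t=y_t+f_t$, together with a vector $v$, such that
$$\dim\mathrm{span}\{y_t\}\le k,\qquad f_0=0,\qquad \max_t\|f_t\|\le\tau,\qquad \mathrm{Var}(f(i))\le v(i)\ \text{ for all }i,\qquad\|v\|\le\nu.$$

In particular, $|f_t(i)|\le v(i)$. Computing a splitting includes computing a basis of the span.

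**Residual-space reduction.** On a time block $[s,3s/2]$, we extrapolate from the first $q$ residuals of the block. The error decays geometrically in $q$, even after summing over all blocks.

**Lemma 3.2.** *For every integer $q\ge1$, a GD sequence has a $(k,\nu,\nu)$-splitting with $k=O(q\log(1+T/q))$ and $\nu=10\cdot2^{-q}$. It can be computed in time $NT\,\mathrm{poly}(q,\log 2T)$.*

**Candidate reduction.** Carathéodory's theorem preserves the low-dimensional part exactly, and one further constraint controls the remainder. We carry a second splitting along for use in Section 4.

**Lemma 3.3.** *Suppose $(u_t)$ is given with a $(k',\gamma,\gamma)$-splitting and a $(k,\tau,\nu)$-splitting, possibly the same one. In time $N\,\mathrm{poly}(k+k')$, one can find a sampler $S$ with $O((k+k')^2)$ rows such that $\|Su_0\|=\|u_0\|$ and*
$$\big|\,\|Su_\lambda\|-\|u_\lambda\|\,\big|\le2R\gamma\qquad\text{for all }\lambda\in\Lambda_R.$$
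*Moreover, applying $S$ to the second splitting gives a $(k,\tau+2\gamma,\nu)$-splitting of $(Su_t)$.*

These lemmas give the following result. All three proofs are in Appendix A.

**Theorem 3.4.** *Under (2), a deterministic algorithm finds in $\widetilde O(Tnd)$ time a sampler $S$ with $O(\log^2(2T)\log^2(2K))$ rows such that, for every $\lambda\in\Lambda_R$,*
$$(1-\epsilon)F(X\lambda)\le F_S(X\lambda)\le(1+\epsilon)F(X\lambda).$$

The strong coreset of Anonymous (2026, Theorem 3.2) covers the entire affine Krylov space. Theorem 3.4 covers only the stable family.

## 4 Weak Krylov Coreset

Algorithm 1 reads the data only in its second step. All later steps use the retained rows.

---
**Algorithm 1** One-pass weak Krylov coreset

**Input:** $A,b,x_0,\eta,T,R,\rho,\epsilon,\delta$. **Output:** a row sampler $S$ and a trajectory $\widehat X$.

1. Set $\epsilon_0=c\epsilon$, $\gamma=\epsilon_0/(R\sqrt\rho)$, and $K_1=\rho R^2/\epsilon_0$.
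2. In one pass, compute $S_0$ as in (4).
3. Run $T$ steps of GD on $F_{S_0}$ from $x_0$ with step size $\eta$, giving $\widehat X=[\widehat x_0,\dots,\widehat x_T]$. Set $u_t=S_0(A\widehat x_t-b)/\|S_0r_0\|$.
4. Compute a fine splitting of $(u_t)$ by Lemma 3.2 with $q=\lceil\log_2(10/\gamma)\rceil$. Compute a coarse splitting by Lemma 4.2 with parameter $K_1$.
5. Apply Lemma 3.3 to the fine and coarse splittings, in that order, giving $S_1$.
6. Apply Lemma 4.3 to $(S_1u_t)$ with $m=\lceil C\kappa(T,K_1)\rceil$, giving $S_2$.
7. Return $S=S_2S_1S_0$ and $\widehat X$.
---

**Trajectory approximation.** A single spectral sample tracks GD with an error that does not grow with the horizon, so no exact gradients are needed.

**Lemma 4.1.** *If (4) holds with $\gamma\le1/2$, then $\|A(\widehat x_t-x_t)\|\le3\gamma\|r_0\|$ for every $t\ge0$.*

**A coarse splitting.** For very long horizons, even one direction per time block is too many. We then use fewer directions and allow the variation of the remainder to grow.

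**Lemma 4.2.** *For every $K\ge1$, a GD sequence has a $(k,K^{-1/2},\nu)$-splitting with $\nu>0$ and*
$$k+\nu K+\nu\sqrt{kK}\le C\kappa(T,K).$$
*It can be computed in $\widetilde O(NT)$ time.*

**Resparsification for optimization.** In the low-dimensional directions, we preserve the gradient at a near-optimal point exactly. A constant-factor approximation of the curvature then suffices, which removes the usual factor $1/\epsilon$. Partial coloring controls the remainder at the same time.

**Lemma 4.3.** *Let $u_0,\dots,u_T\in\mathbb R^N$ satisfy $\|u_0\|=1$ and have a given $(k,\tau,\nu)$-splitting with $\tau,\nu>0$. For every integer $m\ge Ck$, there is a sampler $S$ with at most $m$ rows such that every $\widehat\lambda\in\arg\min_{\Lambda_R}\|Su_\lambda\|$ satisfies*
$$\|u_{\widehat\lambda}\|^2\le\min_{\lambda\in\Lambda_R}\|u_\lambda\|^2+CR^2\Big(\tau^2+\frac\nu m+\frac{\nu^2k}{m^2}\Big).$$
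*It can be found in expected time $T\,\mathrm{poly}(N,\log(2+R/\tau))$.*

Appendix B proves these lemmas and our main theorem.

**Theorem 4.4.** *Assume (2). Algorithm 1 makes one pass over the data and returns $\widehat X$ and a sampler $S$ with $O(\kappa(T,K))$ rows, where $K=\rho R^2/\epsilon$. With probability at least $1-\delta$, every $\widehat\lambda\in\arg\min_{\Lambda_R}F_S(\widehat X\lambda)$ satisfies*
$$\max\{F(\widehat X\widehat\lambda),\,F(X\widehat\lambda)\}\le(1+\epsilon)F^\star_{T,R}.$$
*The expected running time is $\widetilde O(nd+d^\omega+\rho R^2Td^2/\epsilon^2)$, and the memory depends only polylogarithmically on $n$.*

*If Step 2 is replaced by $S_0=I$, then $\widehat X=X$, and the output is always an $\epsilon$-weak Krylov coreset for $X$ with $O(\kappa(T,K))$ rows.*

No lower bound on $n$ is required. Under the assumption $n=\Omega(\rho R^2dT\epsilon^{-2}\log\frac T\delta)$ of Anonymous (2026), the time is $\widetilde O(nd+d^\omega)$. Step 2 does not use $x_0$, so a constant-factor initial point can also be computed from the retained rows without another pass.

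## 5 A Matching Lower Bound

Let $m^\star(T,R,\rho,\epsilon)$ be the least $m$ such that every instance with $\eta\|A\|^2\le1$ and $F(x_0)\le\rho F_\star$ has an $\epsilon$-weak Krylov coreset for $X$ with at most $m$ rows. Here $n$ and $d$ are unrestricted.

We construct instances in which a small row set cannot distinguish the optimum from a poor member of the stable family. For $K\gtrsim L$, a diagonal design with clusters of eigenvalues suffices. For $K\lesssim L$, we also mix the rows by a discrete Hilbert transform.

**Theorem 5.1.** *There is an absolute constant $K_0$ such that, for all $T\ge1$, $R,\rho\ge2$, and $\epsilon\in(0,1)$ with $K=\rho R^2/\epsilon\ge K_0$,*
$$m^\star(T,R,\rho,\epsilon)=\Theta(\kappa(T,K)).$$
*The lower bound holds for arbitrarily large $n$.*

The proof is in Appendix C.

## 6 Conclusion

The size of a weak Krylov coreset is governed by $\kappa(T,K)$, which is usually far below the dimension of the Krylov space. This size can be reached in one pass. The dependence on the horizon cannot be removed entirely, since at fixed small $\epsilon$ it is $\Theta(\log\log T)$.

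Our results are asymptotic. We have not optimized the constants or the logarithmic factors in the running time, and we report no experiments. The lower bound concerns the exact trajectory with $R,\rho\ge2$. The optimal size for convex combinations, $R=1$, is not settled here.

## A Proofs for the Strong Coreset

We begin with a gluing inequality. Suppose time is partitioned into intervals $I$, and $f$ vanishes at the first point of each. Then
$$\mathrm{Var}(f)^2\le5\sum_I\mathrm{Var}_I(f)^2.\tag{5}$$
To see this, fix an increasing sequence of times. The squared increments inside $I$ sum to at most $\mathrm{Var}_I(f)^2$. A squared increment from $I$ to another interval $I'$ is at most $2\mathrm{Var}_I(f)^2+2\mathrm{Var}_{I'}(f)^2$, and each interval takes part in at most two such increments.

*Proof of Lemma 3.2.* Define block starts by $s_0=0$ and $s_{j+1}=s_j+\lfloor s_j/2\rfloor+1$. Then $s_{j+1}>\frac32s_j$, and every $t$ in the block starting at $s$ has $t-s\le s/2$. Expanding $P^{t-s}$ gives $u_t=y_t+f_t$, where
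$$y_t=\sum_{a<q}\binom{t-s}a(P-I)^au_s,\qquad f_t=\sum_{a\ge q}\binom{t-s}a(P-I)^au_s.$$
Only terms with $a\le t-s$ are nonzero, and $(P-I)^au_s$ is the $a$th forward difference of the sequence at $s$. Hence $y_t$ is an explicit combination of the first at most $q$ vectors of its block.

The $y_t$ therefore span at most $T+1$ dimensions, which suffices when $T<q$. When $T\ge q$, the blocks with $s<q$ cover at most $2q$ times, and there are at most $1+\log_{3/2}(T/q)$ other blocks. This proves the bound on $k$.

Let $V_s(i)$ be the sum of the absolute consecutive increments of $f(i)$ in the block starting at $s$. Set $v(i)^2=5\sum_sV_s(i)^2$. Since $f$ vanishes at block starts, (5) gives $\mathrm{Var}(f(i))\le v(i)$. The binomial coefficients are nondecreasing in $t$, so
$$V_s(i)\le\sum_{a\ge q}2^{-a}\,\frac{s^a}{a!}\,\big|\big((I-P)^aP^su_0\big)(i)\big|.\tag{6}$$

Put $\pi_a(y)=y^ae^{-y}/a!\le1$. For an eigenvalue $1-x$ of $P$, we have $s^ax^a(1-x)^s/a!\le\pi_a(sx)$. The function $\pi_a$ is unimodal, and the logarithms of the positive block starts are at least $\log\frac32$ apart. Thus, for $a\ge1$,
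$$\sum_s\pi_a(sx)^2\le\sum_s\pi_a(sx)\le2+\frac1{\log(3/2)}\int_0^\infty\pi_a(y)\frac{dy}y=2+\frac1{a\log(3/2)}\le5.$$
Apply Minkowski's inequality to (6), summing over $(s,i)$, and then diagonalize $P$. This yields $\|v\|\le5\sum_{a\ge q}2^{-a}=10\cdot2^{-q}$. Finally, $\|f_t\|\le\|v\|$. The explicit formulas give the time bound. ∎

*Proof of Lemma 3.3.* Denote the two splittings by $(y',f',v')$ and $(y,f,v)$. Let the columns of $E$ be a basis of $\mathrm{span}\{y_t,y'_t\}$, and let $E_i^\top$ be its rows. The points
$$\big(E_iE_i^\top,\ v(i)^2,\ v'(i)^2\big)$$
lie in a space of dimension $O((k+k')^2)$. By Carathéodory's theorem, their sum is a nonnegative combination of $O((k+k')^2)$ of them, computable in the stated time (Maalouf et al., 2019). Let $S$ have these weights. It preserves the norms of $v$, $v'$, and every vector in $\mathrm{col}(E)$, including $u_0=y_0$.

Both $\|f'_t\|$ and $\|Sf'_t\|$ are at most $\gamma$, because $|f'_t(i)|\le v'(i)$. Hence $\|u_\lambda\|$ and $\|Su_\lambda\|$ are each within $R\gamma$ of $\|y'_\lambda\|$. Also, $f_t=(y'_t-y_t)+f'_t$ gives
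$$\|Sf_t\|\le\|y'_t-y_t\|+\gamma\le\tau+2\gamma.$$
Thus $(Sy,Sf,Sv)$ is the required splitting. ∎

*Proof of Theorem 3.4.* Scale $b$ and $x_0$ so that $\|r_0\|=1$. By (2), $\|r_\lambda\|\ge\rho^{-1/2}$ on $\Lambda_R$. Take $\gamma=\epsilon/(6R\sqrt\rho)$ and $q=\lceil\log_2(10/\gamma)\rceil=O(\log2K)$. Lemmas 3.2 and 3.3 give a sampler of the stated size with $|\|Sr_\lambda\|-\|r_\lambda\||\le\frac\epsilon3\|r_\lambda\|$. Squaring proves the claim. ∎

## B Proofs for the Weak Coreset

### B.1 Approximating the trajectory

*Proof of Lemma 4.1.* For $z\in[0,1]$ and integers $0\le s<t$, monotonicity of $z^j$ gives
$$0\le z^s-z^t=(1-z)\sum_{j=s}^{t-1}z^j\le\frac{t-s}t(1-z)\sum_{j=0}^{t-1}z^j\le\frac{t-s}t.\tag{7}$$
Put $\widehat r_t=A\widehat x_t-b$. Then $S_0\widehat r_t=\widetilde P^tS_0r_0$, where $\widetilde P=I-\eta S_0AA^\top S_0^\top$. By (4), $0\preceq\widetilde P\preceq I$. Together, (4) and (7) imply
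$$\|\widehat r_t\|\le\sqrt2\,\|r_0\|,\qquad\|\widehat r_s-\widehat r_t\|\le\sqrt2\,\frac{t-s}t\|r_0\|.$$

Let $\Pi$ be the orthogonal projector onto $\mathrm{col}[A,b]$, and let $\Delta=\Pi(I-S_0^\top S_0)\Pi$, so that $\|\Delta\|\le\gamma$. With $P=I-\eta AA^\top$, the sampled update reads
$$\widehat r_{t+1}=P\widehat r_t+(I-P)\Delta\widehat r_t.$$
We unroll this recurrence and subtract the final value from the forcing term, as in regularity estimates for parabolic equations:
$$\widehat r_t-r_t=(I-P^t)\Delta\widehat r_t+\sum_{s<t}P^{t-1-s}(I-P)\Delta(\widehat r_s-\widehat r_t).$$
By (7), $\|P^{t-1-s}(I-P)\|\le1/(t-s)$. Each of the $t$ summands therefore has norm at most $\sqrt2\gamma\|r_0\|/t$. The first term has norm at most $\sqrt2\gamma\|r_0\|$, and $2\sqrt2<3$. ∎

### B.2 The coarse splitting

*Proof of Lemma 4.2.* Given a set of anchor times containing $0$, let $a(t)$ denote the last anchor at or before $t$.

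**Case $K>L$.** Apply Lemma 3.2 with $q=\lceil\log_2(K/L)\rceil$. The resulting splitting has dimension $O(\kappa(T,K))$ and $\|v\|\le10L/K$.

Scan the times in order, starting with the anchor $0$. Make $t$ a new anchor whenever $f_t$ is more than $K^{-1/2}$ away from its value at the preceding anchor. Since $\mathrm{Var}(f)\le\|v\|$, there are at most $K\|v\|^2\le100L$ new anchors. Replace $(y_t,f_t,v)$ by
$$\big(y_t+f_{a(t)},\ f_t-f_{a(t)},\ 2v\big).$$
Because $L\le\kappa(T,K)$, this is a $(k,K^{-1/2},\nu)$-splitting with $k=O(\kappa(T,K))$ and $\nu=20L/K$. Moreover, $\nu K=20L$ and $\nu\sqrt{kK}\le20\sqrt{kL}$, as required.

**Case $K\le L$.** Diagonalizing $P$ gives
$$\|u_s-u_t\|^2\le\|u_s\|^2-\|u_t\|^2\quad(s\le t),\qquad\sum_{t<T}(t+1)\|u_{t+1}-u_t\|^2\le1.\tag{8}$$
The first inequality uses $(\alpha-\beta)^2\le\alpha^2-\beta^2$ for $\alpha\ge\beta\ge0$. The second uses $\sum_{t\ge0}(t+1)z^{2t}(1-z)^2=(1+z)^{-2}$ for $0\le z<1$.

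Put $h=\lceil L/K\rceil$. Take as anchors the time $0$, every time at which $\lfloor K\|u_t\|^2\rfloor$ changes, and the times $2^{jh}\le T$ for $j\ge0$. There are $O(K)$ anchors. Set $y_t=u_{a(t)}$ and $f_t=u_t-u_{a(t)}$. Then $k=O(K)$, and (8) gives $\|f_t\|^2\le1/K$.

Form a grid from the anchors and all powers of two up to $T$. Let $g(t)$ be the last grid point at or before $t$, and write
$$f_t=(u_t-u_{g(t)})+(u_{g(t)}-u_{a(t)}).$$

The first term vanishes at grid points. A grid interval starting at $s$ contains at most $s$ consecutive increments. By Cauchy–Schwarz and (5), the variation of this term in row $i$ is at most
$$v_{\rm short}(i)=\Big(5\sum_{t<T}(t+1)\,|u_{t+1}(i)-u_t(i)|^2\Big)^{1/2}.$$
By (8), $\|v_{\rm short}\|\le\sqrt5$.

For the second term, list the grid points of each anchor interval as $g_0<\dots<g_p$, where $p\le h$. For $0\le\ell\le\log_2h$, define
$$G_\ell(i)^2=\sum_{\text{anchor intervals}}\ \sum_{j:\,(j+1)2^\ell\le p}\big|u_{g_{(j+1)2^\ell}}(i)-u_{g_{j2^\ell}}(i)\big|^2.$$
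The time intervals in this sum do not overlap, so $\|G_\ell\|\le1$ by (8). Every range of grid indices is a union of dyadic ranges, with at most two of each length. By Minkowski's inequality and (5), the variation of the second term in row $i$ is therefore at most $\sqrt{10}\sum_\ell G_\ell(i)$.

Take $v=v_{\rm short}+\sqrt{10}\sum_\ell G_\ell$. Then we may take $\nu=C\log(eL/K)$, and so $k+\nu K+\nu\sqrt{kK}=O(K\log(eL/K))$. In both cases the construction is explicit and takes $\widetilde O(NT)$ time. ∎

### B.3 Final resparsification

We use three published results. Here $\mu_N$ is the standard Gaussian measure on $\mathbb R^N$.

**Fact B.1** (Royen, 2014). *Closed, origin-symmetric convex sets satisfy $\mu_N(\mathcal B\cap\mathcal B')\ge\mu_N(\mathcal B)\mu_N(\mathcal B')$.*

**Fact B.2** (Reis & Rothvoss, 2020, combined with Jambulapati et al., 2024, Theorem 3). *If $M_1,\dots,M_N$ are positive semidefinite $k\times k$ matrices with $\sum_iM_i\preceq I$ and $N\ge100k$, then*
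$$\mu_N\Big\{x:\Big\|\sum_ix_iM_i\Big\|\le C\sqrt{k/N}\Big\}\ge e^{-CN}.$$

**Fact B.3** (Reis & Rothvoss, 2023, Theorem 6). *For each $\alpha>0$ there is a constant $C_\alpha$ with the following property. Let $\mathcal B\subseteq\mathbb R^N$ be symmetric and convex with $\mu_N(\mathcal B)\ge e^{-\alpha N}$, and let $\mathcal H$ be a subspace of dimension at least $N/2$. A randomized polynomial-time algorithm finds $x\in C_\alpha\mathcal B\cap\mathcal H\cap[-1,1]^N$ with at least $N/4$ coordinates equal to $\pm1$.*

The next lemma turns a variation bound into a Gaussian measure bound independent of $T$. Its proof uses the chaining method for small-ball estimates (Talagrand, 1993).

**Lemma B.4.** *Let $B_0=0,B_1,\dots,B_T\in\mathbb R^{p\times N}$ satisfy $\mathrm{Var}(B)\le\sigma$. Put $\beta=0$ if $p=1$, and $\beta=\max_t\|B_t\|_F$ otherwise. Then*
$$\mu_N\Big\{x:\max_t\|B_tx\|\le2\beta+C\sigma/\sqrt N\Big\}\ge e^{-CN}.$$

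*Proof.* The case $\sigma=0$ is trivial, so rescale to $\sigma=1/2$. Let $\chi(t)=\mathrm{Var}_{[0,t]}(B)^2\in[0,1)$. For $s\le t$, the definition of variation gives $\|B_t-B_s\|_F^2\le\chi(t)-\chi(s)$.

Let $t_\ell$ be the least $s$ with $\lfloor2^\ell\chi(s)\rfloor=\lfloor2^\ell\chi(t)\rfloor$. Then $t_0=0$, and $B_{t_\ell}=B_t$ for large $\ell$. Since $t_\ell$ determines $t_{\ell-1}$, there are at most $2^\ell$ distinct *links* $Y=B_{t_\ell}-B_{t_{\ell-1}}$ at level $\ell$. Each satisfies $\|Y\|_F^2\le2^{1-\ell}$. Put
$$\ell_0=\lceil\log_2N\rceil,\qquad\theta_\ell=4\cdot2^{-\ell_0/2-|\ell-\ell_0|/8},$$
so that $\sum_\ell\theta_\ell\le C/\sqrt N$. Let $x$ be a standard Gaussian vector.

For a link at level $\ell_0+j$ with $j\ge1$, the bound $\mathbb E\|Yx\|^4\le3\|Y\|_F^4$ gives
$$\Pr[\|Yx\|>\theta_{\ell_0+j}]\le\tfrac{12}{256}\,2^{-3j/2}.$$
By Fact B.1, all links above level $\ell_0$ meet their thresholds with probability at least $\exp(-\sum_{j\ge1}2^{\ell_0+j}2^{-3j/2})\ge e^{-CN}$.

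If $p=1$, a link at level $\ell_0-j$ with $j\ge0$ meets its threshold with probability at least $c2^{-5j/8}$, since $Yx$ is a scalar Gaussian. By Fact B.1, all these links do so with probability at least $\exp(-C\sum_{j\ge0}2^{\ell_0-j}(1+j))\ge e^{-CN}$.

If $p>1$, we instead require $\|B_{t_{\ell_0}}x\|\le2\beta$ for each of the at most $2N$ values of $t_{\ell_0}$. Each requirement has probability at least $3/4$ by Markov's inequality.

In either case, intersect the events using Fact B.1 and sum along the chain. ∎

**Lemma B.5.** *Let $Q$ have $k\ge1$ orthonormal columns, let $\|g\|\le1$, and let $f,v,\tau,\nu$ be as in Definition 3.1, with $\nu>0$. For $m\ge Ck$, there is a diagonal matrix $W\succeq0$ with at most $m$ nonzero entries such that, for all $t$,*

- *(a) $\frac12I\preceq Q^\top WQ\preceq\frac32I$;*
- *(b) $Q^\top(W-I)g=0$;*
- *(c) $|g^\top(W-I)f_t|\le C\nu/m$;*
- *(d) $\|Q^\top Wf_t\|\le C(\tau+\nu\sqrt k/m)$.*

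*Proof.* Write $Q_i^\top$ for the rows of $Q$, and define scores
$$p_i=\|Q_i\|^2/k+g(i)^2+v(i)^2/\nu^2,\qquad\text{so that}\quad\sum_ip_i\le3.$$
Start from $W=\mathrm{diag}(w)=I$. We shrink the support in rounds, maintaining (a), (b), and $\sum_iw_ip_i\le3$.

**One round.** Suppose the support has size $N>m$. Let $J$ consist of its $\lceil N/2\rceil$ indices with the smallest values of $w_ip_i$. For $i\in J$ we have $w_ip_i\le6/N$, and hence
$$w_i\|Q_i\|^2\le6k/N,\qquad w_ig(i)^2\le6/N,\qquad w_iv(i)^2\le6\nu^2/N.\tag{9}$$
Let $B^1_t,B^2_t,B^3_t$ be the matrices whose columns, indexed by $i\in J$, are respectively
$$w_ig(i)f_t(i),\qquad w_if_t(i)^2,\qquad w_if_t(i)Q_i.$$
We have $\mathrm{Var}(f(i))\le v(i)$ and $\mathrm{Var}(f(i)^2)\le2v(i)^2$. By (9),
$$\mathrm{Var}(B^1)\le\frac{6\nu}{\sqrt N},\quad\mathrm{Var}(B^2)\le\frac{12\nu^2}{\sqrt N},\quad\mathrm{Var}(B^3)\le\frac{6\nu\sqrt k}{\sqrt N},\quad\|B^3_t\|_F^2\le\frac{6k}N\tau_W^2,$$
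where $\tau_W^2=\max_tf_t^\top Wf_t$.

Consider the symmetric convex set of $x\in\mathbb R^J$ satisfying, for all $t$,
$$\begin{gathered}\Big\|\sum_{i\in J}x_iw_iQ_iQ_i^\top\Big\|\le C\sqrt{\frac kN},\qquad|B^1_tx|\le\frac{C\nu}N,\\ |B^2_tx|\le\frac{C\nu^2}N,\qquad\|B^3_tx\|\le C\Big(\tau_W\sqrt{\frac kN}+\frac{\nu\sqrt k}N\Big).\end{gathered}\tag{10}$$
Fact B.2 applies to the first condition with $M_i=\frac12w_iQ_iQ_i^\top$, by (a). Lemma B.4 applies to the other three. By Fact B.1, the set has Gaussian measure at least $e^{-C|J|}$.

Let $\mathcal H$ be the subspace defined by
$$\sum_{i\in J}x_iw_ip_i=0,\qquad\sum_{i\in J}x_iw_ig(i)Q_i=0.$$
Its codimension is at most $k+1\le|J|/2$. Fact B.3 gives $x\in\mathcal H\cap[-1,1]^J$ that satisfies (10) with a larger absolute constant and has at least $|J|/4$ coordinates equal to $\pm1$. After negating $x$ if necessary, at least $N/16$ coordinates equal $-1$.

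Replace $w_i$ by $(1+x_i)w_i$ for $i\in J$. The weights remain nonnegative, and the support shrinks to at most $15N/16$. Both (b) and $\sum_iw_ip_i$ are preserved.

**Accumulated error.** The four expressions in (10) are the changes in $Q^\top WQ$, $g^\top Wf_t$, $f_t^\top Wf_t$, and $Q^\top Wf_t$. The values of $N$ decrease geometrically and all exceed $m$.

The total change in $Q^\top WQ$ is therefore at most $C\sqrt{k/m}$. This is at most $1/2$ when $m/k$ is a sufficiently large constant, so (a) holds throughout. Summing the second bound gives (c).

Summing the third bound over the earlier rounds shows that $\tau_W^2\le\tau^2+C\nu^2/N$ at the start of a round with support size $N$. The fourth bound in that round is thus at most $C(\tau\sqrt{k/N}+\nu\sqrt k/N)$. Summing it and using $\|Q^\top f_t\|\le\tau$ gives (d). ∎

*Proof of Lemma 4.3.* Let $\mathcal C=\{u_\lambda:\lambda\in\Lambda_R\}$, and let $u^\star$ be its point of least norm. Put $U=\max_t\|u_t\|$. We first choose a near-optimal reference point $g\in\mathcal C$ satisfying
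$$\|g\|\le1,\qquad\|g\|^2\le\|u^\star\|^2+\xi^2,\qquad\xi=\min\{1,\tau^2\}.$$
This is possible because $u_0\in\mathcal C$. Optimality of $u^\star$ gives $\langle u^\star,u-u^\star\rangle\ge0$ on $\mathcal C$, and hence $\|g-u^\star\|\le\xi$. For $g+h\in\mathcal C$, it follows that
$$\langle g,h\rangle=\langle u^\star,g+h-u^\star\rangle+\langle u^\star,u^\star-g\rangle+\langle g-u^\star,h\rangle\ge-\xi(1+\|h\|).\tag{11}$$

Let $Q$ be an orthonormal basis of $\mathrm{span}\{y_t\}$. Decreasing $k$ if necessary, assume it has $k$ columns. Take $W$ from Lemma B.5, and let $S$ be the corresponding sampler. Put
$$\mathcal E=R^2\big(\tau^2+\nu/m+\nu^2k/m^2\big).$$

Let $\widehat\lambda$ be any sampled minimizer, and write $u_{\widehat\lambda}=g+h$. Then $h=y+f$, where $y\in\mathrm{col}(Q)$ and $f=\sum_t\alpha_tf_t$ with $\|\alpha\|_1\le2R$. First-order optimality of $\widehat\lambda$ gives $(g+h)^\top Wh\le0$. By (b) and (c),
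$$\langle g,h\rangle+\|Sh\|^2\le-g^\top(W-I)f\le CR\nu/m\le C\mathcal E.$$
Combining this with (11), we obtain
$$\langle g,h\rangle\le C\mathcal E,\qquad\|Sh\|^2\le C\mathcal E+\xi\|h\|.$$
By (a) and (d),
$$\tfrac12\|y\|\le\|Q^\top Wy\|\le\|Q^\top Wh\|+\|Q^\top Wf\|\le\sqrt{3/2}\,\|Sh\|+C\sqrt{\mathcal E}.$$
Since $\|f\|\le2R\tau$, this gives $\|h\|^2\le C\mathcal E+C\xi\|h\|$. As $\xi^2\le\mathcal E$, we conclude that $\|h\|^2\le C\mathcal E$. Therefore
$$\|u_{\widehat\lambda}\|^2=\|g\|^2+2\langle g,h\rangle+\|h\|^2\le\|u^\star\|^2+C\mathcal E.$$

It remains to bound the time. Linear optimization over $\mathcal C$ costs $O(TN)$, because
$$\max_{\lambda\in\Lambda_R}a^\top\lambda=\tfrac{R+1}2\max_ta_t-\tfrac{R-1}2\min_ta_t.$$
The point $g$ solves a convex program in the unit ball of $\mathbb R^N$ to accuracy $\xi^2$. The ellipsoid method finds it with $\mathrm{poly}(N,\log(2+R/\tau))$ oracle calls. Here we suppress a factor polynomial in $\log(2U)$, which is constant in Algorithm 1 because $U\le1+2\gamma$ there.

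There are $O(\log 2N)$ coloring rounds, and separation for (10) costs $T\,\mathrm{poly}(N)$. Each coloring can be checked and recomputed if it fails. This gives the expected time bound. ∎

### B.4 Proof of the main theorem

*Proof of Theorem 4.4.* Condition on (4), which holds with probability at least $1-\delta$. Scale $b$ and $x_0$ so that $\|S_0r_0\|=1$. Then $(u_t)$ is a GD sequence, and (2) and (4) give
$$\|r_\lambda\|\ge\rho^{-1/2}\|r_0\|\ge\rho^{-1/2}\qquad\text{on }\Lambda_R.$$
Recall that $R\gamma\sqrt\rho=\epsilon_0$. Lemma 4.1, inequality (4), and Lemma 3.3 give, respectively,
$$\|\widehat r_\lambda-r_\lambda\|\le3\epsilon_0\|r_\lambda\|,\qquad\big|\|u_\lambda\|-\|\widehat r_\lambda\|\big|\le\epsilon_0\|\widehat r_\lambda\|,\qquad\big|\|S_1u_\lambda\|-\|u_\lambda\|\big|\le2\epsilon_0\|r_\lambda\|.$$
Thus $\|r_\lambda\|^2$, $\|\widehat r_\lambda\|^2$, and $\|S_1u_\lambda\|^2$ agree within factors $1\pm C\epsilon_0$, uniformly on $\Lambda_R$.

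Since $\gamma\le K_1^{-1/2}$, Lemmas 3.3 and 4.2 give a $(k,3K_1^{-1/2},\nu)$-splitting of $(S_1u_t)$. The choice of $m$ ensures that $m\ge Ck$, $\nu/m\le1/K_1$, and $\nu^2k/m^2\le1/K_1$. By Lemma 4.3, every minimizer $\widehat\lambda$ of $F_S(\widehat X\lambda)=\frac12\|S_2S_1u_\lambda\|^2$ satisfies
$$\|S_1u_{\widehat\lambda}\|^2\le\min_{\Lambda_R}\|S_1u_\lambda\|^2+C\epsilon_0/\rho\le(1+C\epsilon_0)\min_{\Lambda_R}\|r_\lambda\|^2.$$
The uniform comparison transfers this bound to $\|\widehat r_{\widehat\lambda}\|^2$ and $\|r_{\widehat\lambda}\|^2$. Taking $c$ small in $\epsilon_0=c\epsilon$ proves both loss guarantees. By (3), $m=O(\kappa(T,K))$.

Step 2 retains $M=\widetilde O(\rho R^2d/\epsilon^2)$ rows in time $\widetilde O(nd+d^\omega+Md)$. Step 3 takes $O(TMd)$ time. Both splittings have dimension $O(\log(2T)\log(2K))$, so Steps 4 and 5 take $\widetilde O(TM)$ time and leave polylogarithmically many rows. Step 6 then takes $\widetilde O(T)$ expected time. Summing gives the stated time, and all stored objects have size depending only polylogarithmically on $n$.

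If (4) fails, the algorithm can check the splitting bounds in Step 4 and return an empty sampler when they are violated. The size and time bounds therefore hold in that event too. Finally, $S_0=I$ satisfies (4) deterministically and gives $\widehat X=X$. ∎

## C Proof of the Lower Bound

Throughout this appendix, $D=1000$. The *coefficient norm* of a polynomial is the $\ell_1$ norm of its coefficients. Given nodes $z_1,\dots,z_d$ and $\zeta\in\mathbb R^d$, let $\|\zeta\|_*$ be the least coefficient norm of a polynomial $p$ of degree at most $T$ with $p(1)=0$ and $p(z_j)=\zeta_j$ for all $j$.

### C.1 Interpolation with bounded coefficients

**Lemma C.1.** *Let $q,J\ge1$ be integers with $qD^J\le T$. There are $d=qJ$ nodes in $(0,1)$ such that*

1. *$\|\zeta\|_*\le D^q\|\zeta\|_1$ for every $\zeta$;*
2. *$\|(z_j^T)_j\|_*\le1/2$;*
3. *if $q=1$, then $\|\zeta\|_*\le2D\sum_{a=0}^{J-1}|\zeta_a-\zeta_{a+1}|$, where the nodes are indexed by $0,\dots,J-1$ and $\zeta_J=0$.*

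*Proof.* Put $y_j=\frac13+\frac j{3q}$ for $1\le j\le q$. Use the nodes $z_{a,j}=y_j^{D^{-a}}$ for $0\le a<J$. Define
$$\phi_j(y)=\Big(\frac{y(1-y)}{y_j(1-y_j)}\Big)^q\prod_{i\ne j}\frac{y-y_i}{y_j-y_i}.$$
We have $y_j(1-y_j)\ge2/9$ and
$$\prod_{i\ne j}|y_j-y_i|=\frac{(j-1)!\,(q-j)!}{(3q)^{q-1}}\ge\frac{(q-1)!}{(6q)^{q-1}}\ge(6e)^{-q}.$$
Hence $\phi_j$ has coefficient norm at most $300^q$, and $|\phi_j(y)|\le(75y(1-y))^q$ on $[0,1]$.

The polynomial $\psi_{a,j}(z)=\phi_j(z^{D^a})$ vanishes at $1$ and has degree at most $3qD^{J-1}\le T$. It equals $1$ at $z_{a,j}$ and $0$ at the other nodes with the same $a$. At a node $z_{a',i}$ with $a'\ne a$, the argument of $\phi_j$ is $y=y_i^{D^{a-a'}}$, which satisfies
$$y\le(2/3)^{D^{a-a'}}\le D^{-(a-a')}\quad(a>a'),\qquad1-y\le2D^{-(a'-a)}\quad(a<a').\tag{12}$$
The absolute values of $\psi_{a,j}$ at all nodes other than $z_{a,j}$ therefore sum to at most
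$$2q\sum_{h\ge1}(150D^{-h})^q\le\frac{300}{999}<\frac12.$$
Here we used $qx^q\le x$ for $0\le x\le1/2$. The matrix whose columns list the values of the $\psi_{a,j}$ thus has an inverse of $\ell_1$ operator norm at most $2$. This gives $\|\zeta\|_*\le2\cdot300^q\|\zeta\|_1$, proving part 1.

For part 2, we have $\sum_{a,j}z_{a,j}^T\le q\sum_{h\ge1}(2/3)^{qD^h}\le2q(2/3)^{qD}$. Multiplying by $D^q$ gives less than $1/2$.

For part 3, we have $y_1=2/3$. By (12), the values of $1-z^{D^a}$ at the nodes differ from the indicator of $\{0,\dots,a\}$ by at most $2/3+3/999<1$ in $\ell_1$ norm. By part 1, this indicator has $*$-norm at most $2+D\le2D$. Now write $\zeta$ as the combination of these indicators with coefficients $\zeta_a-\zeta_{a+1}$. ∎

### C.2 Hiding a vector from logarithmically many rows

Let $\nabla$ be the cyclic difference matrix on $\mathbb R^N$.

**Lemma C.2.** *For $N\ge3$, there is an orthogonal matrix $U_N$ with the following property. For every index set $E$ with $|E|\le\frac{\log N}{4\pi}$, some $\zeta\in\mathbb R^N$ satisfies*
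$$(U_N\zeta)(i)=0\ \text{ for }i\in E,\qquad\|\nabla\zeta\|_1\le1,\qquad N/4\le\|\zeta\|^2\le N.$$

*Proof.* Take a polar decomposition $\nabla=\mathcal LU_N$ with $\mathcal L=(\nabla\nabla^\top)^{1/2}$. Let $Z$ be the transition matrix of simple random walk on the cycle. The binomial series gives
$$\mathcal L=\sqrt2\,(I-Z)^{1/2}=\sqrt2\Big(I-\sum_{j\ge1}c_jZ^j\Big),\qquad c_j>0,\quad\sum_jc_j=1.$$
Thus $\mathcal L$ is symmetric, has nonpositive off-diagonal entries, and satisfies $\mathcal L\mathbf 1=0$.

The matrix $\mathcal M=\mathcal L+I/N$ is strictly diagonally dominant with nonpositive off-diagonal entries. Hence each of its principal submatrices has an entrywise nonnegative inverse. Since $G=\mathcal M^{-1}$ is circulant,
$$G_{ii}=\frac1N\sum_{j=0}^{N-1}\frac1{2\sin(\pi j/N)+1/N}\ge\sum_{j=0}^{N-1}\frac1{2\pi j+1}\ge\frac{\log N}{2\pi}.$$

Define $h$ by $h=1$ on $E$ and $\mathcal Mh=0$ on the complement $E^c$. Then
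$$\mathcal M_{E^cE^c}\,h_{E^c}=-\mathcal M_{E^cE}\mathbf 1\ge0,\qquad\mathcal M_{E^cE^c}(\mathbf 1-h)_{E^c}=\mathbf 1/N.$$
Therefore $0\le h\le1$. The vector $\varphi=\mathcal Mh$ is supported on $E$. It is nonnegative there because $h$ attains its maximum on $E$.

For $i\in E$, we have $1=h(i)=(G\varphi)(i)\ge G_{ii}\varphi(i)$. Hence $\|\varphi\|_1\le2\pi|E|/\log N\le1/2$. Summing the entries of $\mathcal Mh=\varphi$ gives $\|h\|_1/N=\|\varphi\|_1\le1/2$.

Set $\zeta=U_N^\top(\mathbf 1-h)$. Then $U_N\zeta$ vanishes on $E$. Its entries lie in $[0,1]$ and have average at least $1/2$, so $N/4\le\|\zeta\|^2\le N$. Finally, $\nabla\zeta=-\mathcal Lh=h/N-\varphi$ has $\ell_1$ norm at most $1$. ∎

### C.3 The hard instances

*Proof of Theorem 5.1.* The upper bound is the last statement of Theorem 4.4. We prove the lower bound.

Given nodes $z_1,\dots,z_d\in[0,1)$ and an orthogonal matrix $U$, take $\eta=1$, $x_0=0$, and
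$$A=\begin{pmatrix}0\\U\,\mathrm{diag}(\sqrt{1-z_j})\end{pmatrix},\qquad b=-\begin{pmatrix}1\\\sqrt{(\rho-1)/d}\;U\mathbf 1\end{pmatrix}.$$
The first row has zero features. We have $\|A\|\le1$, $F_\star=1/2$, and $F(x_0)=\rho/2$. For $\lambda\in\Lambda_R$, put $p_\lambda(z)=\sum_t\lambda_tz^t$. Then
$$r_\lambda=\begin{pmatrix}1\\\sqrt{(\rho-1)/d}\;U\,(p_\lambda(z_j))_j\end{pmatrix}.$$
Replacing each row by $h$ copies scaled by $h^{-1/2}$ does not affect the argument, so $n$ can be arbitrarily large.

**A failure criterion.** Use the nodes of Lemma C.1. By part 2, there is a polynomial $p_0$ of degree at most $T$ and coefficient norm at most $3/2$ that equals $1$ at $1$ and vanishes at every node. In particular, $F^\star_{T,R}=1/2$.

Fix a weighted row subset, and let $E$ index its rows among the last $d$. Suppose some $\zeta$ satisfies
$$\|\zeta\|_*\le1,\qquad U\zeta=0\text{ on }E,\qquad\|\zeta\|^2>32d/K.\tag{13}$$
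Let $p$ attain $\|\zeta\|_*$, and define $\lambda$ by $p_\lambda=p_0+\frac R4p$. Then $\lambda\in\Lambda_R$, because $\frac32+\frac R4\le R$. Its residual vanishes on $E$, and the first row's loss is constant. Hence $\lambda$ minimizes the sampled objective, whatever the weights are. However, since $\rho-1\ge\rho/2$,
$$\frac{F(X\lambda)}{F^\star_{T,R}}=1+\frac{(\rho-1)R^2\|\zeta\|^2}{16d}>1+\epsilon.$$
So the subset is not a weak coreset.

**Diagonal instances.** Take $U=I$. If $E$ misses an index $j$, let $\zeta$ be $D^{-q}$ times the $j$th coordinate vector. Part 1 of Lemma C.1 and (13) give
$$m^\star\ge qJ\qquad\text{whenever }qD^J\le T\text{ and }32qJD^{2q}<K.\tag{14}$$

**Mixed instances.** Take $q=1$ and $d=J=BN$ with $N\ge3$. Let $U$ be block diagonal, with $B$ copies of $U_N$ on consecutive indices. If $|E|\le B\log N/(4\pi)$, some block contains at most $\log N/(4\pi)$ indices of $E$. Take the vector $\zeta$ from Lemma C.2 on this block, and extend it by zero.

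Within the block, some entry has absolute value at most $1$, and the cyclic total variation is at most $1$. Hence $\|\zeta\|_\infty\le2$, and the total variation including the two boundary jumps is at most $5$. Part 3 of Lemma C.1 gives $\|\zeta\|_*\le10D$. Applying (13) to $\zeta/(10D)$, whose squared norm is at least $N/(400D^2)$, gives
$$m^\star>\frac{B\log N}{4\pi}\qquad\text{whenever }D^{BN}\le T\text{ and }12800D^2B<K.\tag{15}$$

**Choice of parameters.** Put $K_0=100D^3$ and $K'=K/K_0\ge1$. By (3), it suffices to prove $m^\star\ge c\kappa(T,K')$.

The instance with $d=1$ and $z_1=0$ rules out the empty coreset, since $x_1$ is optimal and $F(x_0)\ge2F(x_1)$. Thus $m^\star\ge1$. Because $\kappa\le T$, this settles $T<D^3$. Assume from now on that $T\ge D^3$.

Suppose first that $K'\ge L$. Set
$$q_0=\log(eK'/L),\qquad q=\min\Big\{\Big\lceil\frac{q_0}{3\log D}\Big\rceil,\Big\lfloor\frac TD\Big\rfloor\Big\},\qquad J=\lfloor\log_D(T/q)\rfloor.$$
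Then $1\le J\le L$ and $qD^{2q}\le D^{3q}\le eD^3K'/L$. Hence $32qJD^{2q}\le32eD^3K'<K$, and (14) applies. If $q=\lfloor T/D\rfloor$, then $qJ\ge cT\ge c\kappa(T,K')$. Otherwise $q\ge cq_0$. Since $x\log(1+T/x)$ is increasing and concave and tends to $0$ as $x\to0$,
$$qJ\ge cq\log(1+T/q)\ge cq_0\log(1+T/q_0)=c\kappa(T,K').$$

Suppose instead that $K'<L$. Set
$$J_0=\lfloor\log_DT\rfloor,\qquad B=\min\{\lfloor K'\rfloor,\lfloor J_0/3\rfloor\},\qquad N=\lfloor J_0/B\rfloor.$$
Here $J_0\ge\max\{3,cL\}$, so $cK'\le B\le K'$ and $N\ge\max\{3,cL/K'\}$. Both conditions of (15) hold. It follows that $m^\star\ge cK'\log(eL/K')=c\kappa(T,K')$. ∎
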